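# Threshold Estimation of Spatial Extremal Dependence with Unknown Margins and a Sharp Condition on the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The dependence of spatial extremes is often estimated by a censored pairwise likelihood. Jeon and Smith obtained its asymptotic normality for random sites in a growing region, assuming known margins, a second-order bound on densities and a moment condition on the score.

We remove these three assumptions for fields attracted to a Smith or Brown–Resnick process with variogram $\gamma$. The number of replications is arbitrary and may be one. Under tail mixing and a second-order condition on distribution functions, the normal limit holds for all such fields if and only if the pair weights satisfy $\int w(\gamma+1/\gamma)<\infty$. Indicator weights fail this test for the Smith model in the plane. There we show that a nugget effect inflates the bias by a logarithm and adds a stable variable of index one to the Gaussian limit.

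## 1 Introduction

A storm or a heat wave affects many stations at once, so risk assessment needs the joint tail of a spatial field. Max-stable processes are the limit models for this tail. Two widely used examples are the Gaussian storm model of Smith (1990) and the Brown–Resnick process (Kabluchko, Schlather and de Haan, 2009).

These models are usually fitted by pairwise likelihood (Padoan, Ribatet and Sisson, 2010). Jeon and Smith (2012) combined that method with the censoring of Smith, Tawn and Coles (1997) and the stochastic design of Lahiri (2003). Their main theorem gives a normal limit whose mean is determined by second-order regular variation. The number of days is fixed and the margins are known, and they name unknown margins as a case they would like to treat. They also assume score moments of order $2+\delta$ and an integrable bound on the second-order remainder of the density.

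Huser and Davison (2014) and Davis, Klüppelberg and Steinkohl (2013) study pairwise likelihoods for max-stable data, and Chenavier and Robert (2025) do so in a fixed domain. Under a domain of attraction condition, de Haan, Neves and Peng (2008) treat the likelihood for one pair. Einmahl, Kiriliouk, Krajina and Segers (2016) treat a rank-based M-estimator at finitely many sites, and Bücher, Choi, Effertz and Volgushev (2026) linearize rank statistics uniformly over many pairs. These three results need the number of replications to diverge. For growing regions, Cho, Davis and Ghosh (2016) and Buhl and Klüppelberg (2019) work with the extremogram.

This paper returns to the estimator and design of Jeon and Smith. We prove normality for any number of days, with an unknown continuous margin and no density assumption on the data. A random design contains arbitrarily short and arbitrarily long pairs, and we find exactly how much weight they may receive. Einmahl et al. (2016) observed the harm done by long pairs in simulations of their estimator. To our knowledge, the integral test and the stable limit caused by short pairs are new.

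Several tools are classical: integration by parts for rank statistics (Ruymgaart, Shorack and van Zwet, 1972), the truncation of Davydov (1968), and the splitting of joint moments at the largest gap, as in Doukhan and Louhichi (1999).

Section 2 recalls the model. Section 3 sets out the threshold method and the conditions. Section 4 contains the limit theorems, and technical proofs are in the Appendix.

## 2 Modeling of spatial extremes

Let $Z$ be a Brown–Resnick process on $\mathbb R^d$, $d\ge2$, with unit Fréchet margins and variogram $\gamma=\gamma_{\theta_0}$. We assume $\gamma(h)\asymp|h|^\alpha$ for some $\alpha\in(0,2]$. The Smith model has $\gamma(h)=h^\top\Sigma^{-1}h$. With $a=\sqrt{\gamma(h)}$,
$$P\{1/Z(0)>x,\ 1/Z(h)>y\}=e^{-\ell(x,y)},\qquad \ell(x,y)=x\Phi(\xi_+)+y\Phi(\xi_-),$$
where $\xi_\pm=a/2\pm z/a$ and $z=\log(x/y)$.

Put $\Lambda=x+y-\ell$. This function is increasing, homogeneous of degree one and at most $x\wedge y$, and $\Lambda(1,1)=2\Phi(-a/2)$. With subscripts for partial derivatives,
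$$\ell_1=\Phi(\xi_+),\quad \ell_2=\Phi(\xi_-),\quad \Lambda_{12}=\frac{\phi(\xi_+)}{ay},\quad -\partial_a\Lambda=x\phi(\xi_+)=\sqrt{xy}\,e^{-a^2/8}\phi(z/a).\tag{1}$$
The process $1/Z$ is the pointwise minimum of a Poisson process of functions $y(\cdot)$, whose intensity we denote by $\nu$.

Throughout, $\mathfrak r$ denotes a bounded function decaying faster than every power, $m$ a large constant and $c$ a small positive constant. They may change from line to line. They, and the constants in $\lesssim$, do not depend on the sample size or threshold.

## 3 Modeling for exceedances over threshold

Let $X_1,\dots,X_T$ be independent copies of a stationary field with continuous margin $F$, observed at sites $s_1,\dots,s_n$. The threshold is the $e^{-\tau}$ quantile of $F$. We let
$$n\to\infty,\qquad \tau\to0,\qquad N=nT\tau\to\infty,$$
with $T=T_n\ge1$ arbitrary. Set
$$Y_{ti}=-\frac1\tau\log F(X_t(s_i)),\qquad \widehat Y_{ti}=-\frac1\tau\log\Big(1-\frac{R_{ti}}{nT+1}\Big),$$
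where $R_{ti}$ counts the observations, among all $nT$, that are at least $X_t(s_i)$. Exceedances correspond to $Y\le1$.

*Threshold methodology.* The working model gives a pair the survival function $e^{-\tau\ell}$. Up to terms free of $a$, its censored log-likelihood is
$$l_a(x,y)=\tau\Lambda(x\wedge1,y\wedge1)+\begin{cases}\log(\Lambda_{12}+\tau\ell_1\ell_2)(x,y),&x,y\le1,\\ \log\ell_1(x,1),&x\le1<y,\\ \log\ell_2(1,y),&y\le1<x,\\ 0,&x,y>1.\end{cases}$$
For an even measurable weight $w:\mathbb R^d\to[0,1]$, put $h_{ij}=s_j-s_i$, $a_\theta=\sqrt{\gamma_\theta}$ and
$$\mathcal L(\theta)=\sum_{t=1}^T\sum_{i<j}w(h_{ij})\,l_{a_\theta(h_{ij})}(Y_{ti},Y_{tj}).$$
A maximizer $\hat\theta$ of $\mathcal L$ is the estimator of Jeon and Smith. Replacing $Y$ by $\widehat Y$ gives $\widetilde{\mathcal L}$, whose maximizer $\tilde\theta$ does not require $F$.

We write $D=a\,\partial_a$, $\psi_j=D^jl_a$ and $\psi=\psi_1$. The score at $\tau=0$ is $\psi^0$. From now on $z=\log\{(x\wedge1)/(y\wedge1)\}$, and $\|g\|_k=(E|g|^k/\tau)^{1/k}$.

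### 3.1 Second-order regular variation

Let $C_h$ be the distribution function of $(Y(0),Y(h))$, and $C_a$ that of the working model at $a=\sqrt{\gamma(h)}$. Put $\Delta_h=C_h-C_a$.

**Condition (A1).** At any $j$ distinct points, $\tau^{-1}$ times the law of $Y$ converges to the corresponding margin of $\nu$, vaguely on $[0,\infty]^j\setminus\{(\infty,\dots,\infty)\}$. There are $\eta>0$ and $0<A=A(\tau)\to0$ such that
$$|\Delta_h(x,y)|\lesssim\tau A\,(x\wedge y)^\eta\qquad(h\ne0,\ 0<x,y\le2).$$
For each $h$, $\Delta_h/(\tau A)$ converges locally uniformly on $(0,2]^2$ to a function $\Psi_h$, possibly zero.

Suppose $g$ is smooth on $(0,1]$ and constant on $(1,\infty]$. Then
$$g(x)=\int1\{x\le p\}\,\big[-g'(p)\,dp+\{g(1)-g(\infty)\}\delta_1(dp)+g(\infty)\delta_\infty(dp)\big].$$
Applying this in both arguments of a bivariate function gives
$$g(x,y)=g(\infty,\infty)+\int1\{x\le p,\ y\le q\}\,\mu_g(dp,dq),\tag{2}$$
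with $\mu_g$ carried by $((0,1]\cup\{\infty\})^2\setminus\{(\infty,\infty)\}$. For example, $\mu_{z^2}=-2\,dp\,dq/(pq)$ on $(0,1]^2$. Our reference measure is
$$\mu^*=L(p,q)^m\Big(\frac{dp}p+\delta_1+\delta_\infty\Big)\Big(\frac{dq}q+\delta_1+\delta_\infty\Big),\qquad L(p,q)=1+|\log(p\wedge q\wedge1)|.$$
It satisfies $\int(p\wedge q)^c\,d\mu^*<\infty$ for all $c>0$ and all $m$.

**Lemma 1.** *Fix $a_*>0$, and let $1\le j\le3$ and $\tau\le1$.*

*(a) If $a\le a_*$, then $g=D^j\{l_a+z^2/(2a^2)\}$ satisfies $|g|\lesssim1\{x\wedge y\le1\}+\tau$ and $|\mu_g|\lesssim a^{-1}\mu^*$. In particular $\psi=z^2/a^2+O(1)$.*

*(b) If $a\ge a_*$ and $e_a=e^{-a^2/16}$, then $|\mu_\psi|\lesssim a^2\mu^*$, $|\mu_{\psi_j}|\lesssim a^m\mu^*$ and*
$$a^{-m}|\psi_j|\lesssim L^m1\{x\wedge y<e_a\}+\Big(1\wedge\frac{e_a}\tau\Big)1\{x\vee y\le1\}+e_a1\{x\wedge y\le1\}+\tau e_a.$$
*On $p\wedge q\ge e_a$, the bound $a^m\mu^*$ may be multiplied by $e_a/\tau$ when $p,q$ are finite, and by $e_a$ otherwise.*

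The proof is in Appendix B. The next result takes the place of the density condition of Jeon and Smith.

**Proposition 1.** *Assume (A1), and let $B_n(h)=E\psi(Y(0),Y(h))/(\tau A)$ at $a=\sqrt{\gamma(h)}$. Then*
$$|B_n(h)|\lesssim\gamma(h)+1/\gamma(h),\qquad B_n(h)\to B(h)=\int_{(0,1]^2}\Psi_h\,d\mu_{\psi^0}.$$
*For $|h|\le1$ and integers $k\ge1$, we have $\|z\|_{2k}^{2k}\lesssim\gamma(h)^k+A$.*

*Proof.* The laws $C_h$ and $C_a$ have the same margins. By (2), the means of $g$ under them differ by $\int_{(0,1]^2}\Delta_h\,d\mu_g$. The score has mean zero under $C_a$, so Lemma 1 and dominated convergence give the first two assertions.

Under $C_a$, for $r>0$,
$$P(z<-r)\le\int_0^1\tau\ell_1(x,e^rx)\,dx=\tau\Phi(a/2-r/a).$$
By symmetry $z^{2k}$ has mean $O(\tau a^{2k})$. Passing to $C_h$ adds $O(\tau A)$. ∎

**Example 1** (*lighter-tailed noise*). Fix $\rho>0$. Let $X=\max(Z,1/W)$, where $W$ is independent of $Z$ and $P(W(s)>x)=\exp(-x^{1+\rho})$. We use two versions.

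- *Nugget.* The variables $W(s)$ are independent.
- *Storms.* Let $B_x$ be the centered ball of radius $1+\log_+(1/x)$. Take Poisson points $(x_k,c_k)$ on $(0,\infty)\times\mathbb R^d$ with intensity $d(x^{1+\rho})\,dc/|B_x|$, and put $W(s)=\min\{x_k:s\in c_k+B_{x_k}\}$.

Appendix A verifies (A1) with $A=\tau^\rho$, and (A3) below, for both fields.

### 3.2 Spatial structure and sampling design

We impose two further conditions.

- **(A2)** The points $s_i/\lambda_n$ are i.i.d. with a bounded density $f$ on a bounded set, independently of the fields, and $n/\lambda_n^d\to c_0\in(0,\infty)$.
- **(A3)** For each $k$, let $I,J$ be sets of at most $k$ points at distance at least $r$. Let $g_I,g_J$ be functions of $Y$ on these sets, bounded by one and vanishing when all their arguments exceed $2$. Then $|\operatorname{Cov}(g_I,g_J)|\le\tau\,\mathfrak r(r)$, with $\mathfrak r$ depending only on $k$.

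Put $\kappa=c_0\int f^2$. The symbols $E_s$ and $\operatorname{Var}_s$ denote moments conditional on the sites.

**Lemma 2.** *Assume (A2) and (A3).*

*(a) For integrable $k$, let $S_n=n^{-1}\sum k(h_{i_1i_2},\dots,h_{i_1i_j})$, summed over distinct indices. Then $E|S_n|\lesssim\int|k|$, and $S_n\to c_0^{j-1}\int f^j\int k$ in $L^1$. If $j=2$, then $\operatorname{Var}S_n\lesssim n^{-1}\{\int k^2+(\int|k|)^2\}$.*

*(b) If $g_h(x,y)$ vanishes for $x\wedge y>2$, then*
$$E\operatorname{Var}_s\sum_t\sum_{i<j}g_{h_{ij}}(Y_{ti},Y_{tj})\lesssim N\Big\{\int\|g_h\|_2^2\,dh+\Big(\int\|g_h\|_4\,dh\Big)^2\Big\}.$$

**Theorem 1.** *Assume (A1)–(A3). Let the vector functions $g_{n,h}(x,y)=g_{n,-h}(y,x)$ vanish for $h$ outside a bounded set and be $O(L^m1\{x\wedge y\le1\})$. Suppose that, off the lines $x=1$ and $y=1$, they converge locally uniformly to continuous functions $g_h$. Let $g_\bullet(x)$ obey the same bound and be continuous off $x=1$. Put*
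$$S=\sum_t\Big\{\sum_ig_\bullet(Y_{ti})+\sum_{i<j}g_{n,h_{ij}}(Y_{ti},Y_{tj})\Big\}.$$
*Then the conditional law of $(S-E_sS)/\sqrt N$ converges weakly, in probability, to $\mathcal N(0,V_g)$, where*
$$V_g=\frac1{c_0}\int\Big[\frac{\varrho^2}2\int\nu(g_hg_h^\top)\,dh+\varrho\,\nu\big(G_\varrho(0)G_\varrho(0)^\top\big)+\varrho^2\int\nu\big(G_{\varrho/2}(0)G_{\varrho/2}(r)^\top\big)\,dr\Big]dx.\tag{3}$$
*Here $\varrho=c_0f(x)$ and $G_\varrho(r)=g_\bullet(y(r))+\varrho\int g_h(y(r),y(r+h))\,dh$. All three terms are positive semidefinite.*

*Proof.* Lemma 2 and Theorem 1 are proved in Appendix C. ∎

## 4 Asymptotic properties of spatial dependence parameter estimates

### 4.1 Asymptotic normality and consistency

Let $u(h)=\nabla_\theta\log a_\theta(h)$ at $\theta_0$. The last condition concerns the parametrization.

- **(A4)** The parameter set $\Theta$ is compact and convex, with $\theta_0$ in its interior. The $\theta$-derivatives of $\log\gamma_\theta(h)$ of orders one to three are bounded on $\Theta\times\{w>0\}$. For $\theta\ne\theta_0$ and $v\ne0$, the sets $\{w>0,\gamma_\theta\ne\gamma\}$ and $\{w>0,v^\top u\ne0\}$ have positive measure.

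This covers range and anisotropy parameters. It also allows an unknown $\alpha$ when $w$ is supported on an annulus. Define the positive definite matrix
$$H=\frac\kappa2\int w(h)\,\nu\{(\psi^0)^2\}\,u(h)u(h)^\top dh,$$
where $\psi^0$ is evaluated at $a=\sqrt{\gamma(h)}$ and $(y(0),y(h))$. The integral test is
$$\int_{\mathbb R^d}w(h)\Big\{\gamma(h)+\frac1{\gamma(h)}\Big\}\,dh<\infty.\tag{W}$$

**Theorem 2** (Asymptotic Normality). *Assume (A1)–(A4) and $\sqrt NA\to\lambda\in[0,\infty)$. Suppose that either (i) condition (W) holds, or (ii) $A=O(N^{-1/2-\delta})$ for some $\delta>0$. Then*
$$\sqrt N(\hat\theta-\theta_0)\xrightarrow{d}\mathcal N(H^{-1}b,\ H^{-1}VH^{-1}),\qquad \sqrt N(\tilde\theta-\theta_0)\xrightarrow{d}\mathcal N(H^{-1}b,\ H^{-1}\widetilde VH^{-1}).$$
*Here $b=\frac{\lambda\kappa}2\int wuB\,dh$ in case (i), and $b=0$ in case (ii).*

*The matrices $V,\widetilde V$ are positive definite. They are the limits of (3) as $\varepsilon\downarrow0$, with $g_h=wu\psi^0\,1\{\varepsilon\le|h|\le1/\varepsilon\}$. For $V$ take $g_\bullet=0$. For $\widetilde V$ take, with $\Lambda_1(p,\infty)=1$,*
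$$g_\bullet(x)=-\kappa\int_{\varepsilon\le|h|\le1/\varepsilon}wu\int1\{x\le p\le1\}\Lambda_1(p,q)\,\mu_{\psi^0}(dp,dq)\,dh.\tag{4}$$

Estimating the margin therefore leaves the rate and the bias unchanged. Case (ii) includes max-stable data with all pairs, $w\equiv1$. The proofs also apply unchanged to $w(h)1\{|h|\le\delta_n\}$ with $\delta_n\to\infty$, which covers the weights simulated by Jeon and Smith.

We first collect some bounds. Where $w>0$, (A4) gives $\gamma_\theta\asymp\gamma$. By (A3), a joint exceedance has probability at most $\tau\mathfrak r(h)+\tau^2$. Lemma 1 and Proposition 1 then give, for $j\le3$ and integers $k\ge1$,
$$\big\|\sup_\theta|\psi_j|\big\|_k^k\lesssim\begin{cases}1+A\gamma(h)^{-k},&|h|\le1,\\ \mathfrak r(h),&|h|>1.\end{cases}\tag{5}$$
The constant $\psi_j(\infty,\infty)$ obeys the same bounds. We subtract it whenever we apply Lemma 2(b) or Theorem 1.

Let $\bar A(h)=\sup_{x,y\le2}|\Delta_h(x,y)|/\{\tau(x\wedge y)^{\eta/2}\}$. Both $C_h$ and $C_a$ lie within $\tau\mathfrak r(h)$ of the product of their margins. Taking a geometric mean with (A1) gives
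$$\bar A(h)\lesssim A\wedge\mathfrak r(h).\tag{6}$$

**Lemma 3.** *Assume (A1)–(A4) and $A=O(N^{-1/2})$. There are events $\Omega_n$, with $\liminf P(\Omega_n)$ as close to one as desired, on which $Y>2$ implies $\widehat Y>1$. For a pair at lag $h$ with $w(h)>0$, and for $j=1,2$,*
$$\frac1\tau E_s\Big[1_{\Omega_n}\sup_\theta|\psi_j(\widehat Y)-\psi_j(Y)|\Big]\lesssim\begin{cases}N^{-1/2}(\gamma^{-1/2}+N^{-c}\gamma^{-1}),&|h|\le1,\\ N^{-1/2}\mathfrak r(h)+\bar A(h)\gamma^{m_j},&|h|>1,\end{cases}\tag{7}$$
*where $m_1=1$ and $m_2=m$. The pairs with $\varepsilon\le|h|\le1/\varepsilon$ contribute*
$$\sum_{t,i}\{g_\bullet(Y_{ti})-Eg_\bullet(Y_{ti})\}+o_P(\sqrt N)$$
*to $\nabla\widetilde{\mathcal L}(\theta_0)-\nabla\mathcal L(\theta_0)$, with $g_\bullet$ as in (4).*

The proof is in Appendix D.

Pairs with $|h|\le1/N$ can be discarded. The probability that any of them has a value $Y\le2$ is $O(N^{1-d})$, and their fully censored terms have expected absolute sum $O(N^{1-d})$. For the others we use $\gamma(h)\gtrsim|h|^2$ near zero, which gives
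$$\int_{1/N<|h|\le1}\gamma^{-1}\lesssim\log N,\qquad \int_{r<|h|\le1}\gamma^{-2}\lesssim r^{-2}.\tag{8}$$

*Proof of Theorem 2.* By Theorem 3 below, it is enough to find the limits of $\nabla\mathcal L(\theta_0)/\sqrt N$ and $\nabla\widetilde{\mathcal L}(\theta_0)/\sqrt N$. We divide the first sum into four groups.

(I) *Lags $1/N<|h|\le\varepsilon N^{-1/4}$.* By (5), the expected absolute contribution is
$$O\Big(\varepsilon^2+\sqrt NA\int_{\rm I}w/\gamma\Big).$$
The second term tends to zero, by (W) in case (i) and by (8) in case (ii).

(II) *Lags $\varepsilon N^{-1/4}<|h|<\varepsilon$.* By Proposition 1, the conditional mean has $L^1$ norm $O(\sqrt NA\int_{\rm II}w/\gamma)$. This vanishes as $n\to\infty$ and then $\varepsilon\to0$. By Lemma 2(b), (5) and (8), the expected conditional variance is
$$O\Big(\varepsilon^2+A\int_{\rm II}w/\gamma^2+A^{1/2}\log^2N\Big).\tag{9}$$
The middle term is always $O(\sqrt NA/\varepsilon^2)$, so it vanishes in case (ii). On this group $A/\gamma$ is bounded and tends to zero pointwise. Hence the term also vanishes in case (i), by dominated convergence.

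(III) *Lags $|h|>1/\varepsilon$.* By (5) and Lemma 2(b), the expected conditional variance tends to zero with $\varepsilon$, uniformly in $n$. By Lemma 1(b), the conditional mean has $L^1$ norm at most a constant times
$$\sqrt N\int_{|h|>1/\varepsilon}w\gamma\bar A.\tag{10}$$
In case (i) this is small by (W) and (6). In case (ii) use $\bar A\lesssim A^{1-c}\mathfrak r$ with $c$ small.

(IV) *Lags $\varepsilon\le|h|\le1/\varepsilon$.* The conditional mean is $\sqrt NA\,n^{-1}\sum_{i<j}(wuB_n)(h_{ij})$, summed over this group. It converges to $\frac{\lambda\kappa}2\int_{\rm IV}wuB$. The centered sum is asymptotically normal by Theorem 1.

Now replace $Y$ by $\widehat Y$. On $\Omega_n$, (7) and (8) bound the expected change in groups (I) and (II) by $O(\varepsilon+N^{-c}\log N)$. The change in group (III) is bounded by a multiple of (10) plus $\int_{|h|>1/\varepsilon}\mathfrak r$. Group (IV) acquires the term $g_\bullet$, which satisfies the hypotheses of Theorem 1 because $\Lambda_1(p,q)\le1\wedge(q/p)$.

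In both cases, the normalized score differs from group (IV) by a quantity that vanishes in probability as $n\to\infty$ and then $\varepsilon\to0$. The normal limits of group (IV) are therefore Cauchy in the Prokhorov metric, and their limit is the limit of the score. Finally, the first term of (3) gives $V,\widetilde V\ge\frac\kappa2\int w^2\nu\{(\psi^0)^2\}uu^\top>0$. ∎

**Theorem 3** (Consistency). *Assume (A1)–(A4) and $A=O(N^{-1/2})$. Whether or not (W) holds, $\hat\theta\to\theta_0$ in probability, and with probability tending to one*
$$\nabla\mathcal L(\theta_0)=N\{H+o_P(1)\}(\hat\theta-\theta_0).$$
*The same holds for $\widetilde{\mathcal L}$ and $\tilde\theta$.*

*Proof.* Consider the Poisson process of censored points with intensities $\Lambda_{12}(x,y)$, $\ell_1(x,1)$ and $\ell_2(1,y)$. Let $k(a,a')$ be the Kullback–Leibler divergence between its laws at $a$ and $a'$. It is positive for $a'\ne a$, since the total mass $2\Phi(a/2)$ is strictly increasing. Put
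$$K(\theta)=\frac\kappa2\int w\,k(a_{\theta_0},a_\theta)\,dh.$$

By (A1) and the logarithmic bounds of Lemma 1, $\tau^{-1}E\psi_j$ at $a'$ converges to $-D_{a'}^jk(a_{\theta_0},a')$. The bound (5) justifies differentiating $K$ under the integral. Thus $K$ has its unique minimum at $\theta_0$, with Hessian $H$.

By (5), (8) and $A\log N\to0$, we have $\sup_\theta|\nabla^3\mathcal L|=O_P(N)$. The same bounds show that lags outside group (IV) contribute negligibly to $N^{-1}\nabla^j\mathcal L$ as $\varepsilon\to0$. On group (IV), Lemma 2 gives a law of large numbers. Hence $N^{-1}\nabla^j\mathcal L\to-\nabla^jK$ for $j=1,2$, first pointwise and then uniformly.

It follows that $N^{-1}\{\mathcal L-\mathcal L(\theta_0)\}\to-K$ uniformly, which gives consistency. Taylor's formula gives the expansion. By (6)–(8), the first two derivatives of $\widetilde{\mathcal L}-\mathcal L$ are uniformly $o_P(N)$, so the argument also applies to $\tilde\theta$. ∎

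### 4.2 Sharpness of the weight condition

Suppose the model has a scale direction: a vector $v$ with $v^\top u\ge c>0$ on $\{w>0\}$. This holds if the variogram has a free multiplicative constant. For the Smith model, take $v=-\Sigma$.

**Theorem 4** (Necessity). *Assume (A2), (A4) and a scale direction, and suppose (W) fails. For every $\rho>0$, one of the two fields in Example 1 satisfies*
$$\sqrt N\,|\hat\theta-\theta_0|\to\infty\quad\text{in probability}$$
*whenever $\sqrt NA\to\lambda\in(0,\infty)$. Thus (W) is necessary and sufficient for the normal limits of Theorem 2 to hold for every $\lambda$ and every field satisfying (A1) and (A3).*

*Proof.* By Theorem 3, it suffices to show that $v^\top\nabla\mathcal L(\theta_0)/\sqrt N$ diverges. The proof of Theorem 2 shows that groups (II)–(IV) have conditional variance $O_P(1)$ for any weights. Their conditional mean is
$$\sqrt NA\;n^{-1}\sum_{i<j}(w\,v^\top u\,B_n)(h_{ij})\,1\{|h_{ij}|>\varepsilon N^{-1/4}\}.\tag{11}$$

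Suppose first that $\int_{|h|<1}w/\gamma=\infty$, and take the nugget field. Write $Y=Y^Z\wedge Y^W$ as in Appendix A. A noise exceedance occurs in group (I) with probability $O(\varepsilon^2)$. Otherwise that group depends only on $Y^Z$, and contributes $O(\varepsilon^2)$ in $L^1$ by (14).

By (15), $B_n\ge c/\gamma$ in a fixed neighborhood of zero for large $n$, and $|B_n|\le\mathfrak r$ outside it. Apply Lemma 2(a) on $|h|>r$ and let $r\downarrow0$. This shows that (11) tends to $+\infty$. Since $\varepsilon$ is arbitrary, the claim follows.

In the remaining case, $\int_{|h|<1}w/\gamma<\infty$ and $\int_{|h|>1}w\gamma=\infty$. Take the storm field. Groups (I) and (II) are bounded as in Theorem 2. By (16), the part of (11) with $|h|>r>2$ is bounded above by a variable whose mean is bounded uniformly in $r$. The other part converges to $\frac{\lambda\kappa}2\int_{|h|\le r}w\,v^\top u\,B$. By (16) this tends to $-\infty$ as $r\to\infty$. ∎

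A compactly supported weight satisfies (W) unless $d=\alpha=2$. We now find the limit for the planar Smith model, with $T$ fixed as in Jeon and Smith (2012).

**Theorem 5** (Non-Gaussian Limit). *Take the nugget field over the Smith model in $\mathbb R^2$, with $\theta=\Sigma$ and $T$ fixed. Assume (A2), (A4), $w=1$ near zero, and $\sqrt NA\to\lambda\in(0,\infty)$. There are deterministic vectors $c_n$ such that*
$$\sqrt N(\hat\theta-\theta_0)-c_n\xrightarrow{d}H^{-1}(G+S),\qquad \frac{c_n}{\log N}\to\frac{\lambda\kappa}{2(1+\rho)^2}H^{-1}\int_{|e|=1}\frac{u(e)}{\gamma(e)}\,de\ne0.$$
*Here $G\sim\mathcal N(0,V)$, and $S$ is an independent stable vector of index one. With $j(h,x)=u(h)\log^2x/\gamma(h)$,*
$$\log Ee^{i\zeta^\top S}=\lambda\kappa\int_{\mathbb R^2}\int_0^1\Big(e^{i\zeta^\top j}-1-i\zeta^\top j\,1\{|h|>1\}\Big)\,d(x^{1+\rho})\,dh.$$

*Proof.* (I) *Separating the noise.* For a pair $e$ at lag $h$, put
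$$\psi^Z=\psi(Y^Z),\qquad J=\frac{1\{|h|\le1\}}{\gamma(h)}\sum_{i\in e}\log^2(Y^W_i\wedge1),\qquad R=\psi-\psi^Z-J.$$
Then $R=0$ unless the pair has a noise exceedance.

Let $|h|\le1$. If there is exactly one noise exceedance and no exceedance of $Y^Z$, Lemma 1(a) gives $R=O(1)$. The other possibilities have probability $O(\tau^2A)$, and independence bounds their logarithmic moments by the same order. Hence
$$\|R\|_k^k\lesssim A(1+\tau\gamma^{-k}),\qquad \|J\|_k^k\lesssim A\gamma^{-k}.$$
For $|h|>1$, the Cauchy–Schwarz inequality gives $\|R\|_k^k\lesssim A^{1/2}\mathfrak r(h)$.

As in Theorem 4, lags $|h|\le\varepsilon N^{-1/4}$ are negligible as $\varepsilon\to0$. Let $\sum_*$ denote the sum over days and the remaining pairs, with coefficients $wu$. Then
$$\sum\nolimits_*\psi=\sum\nolimits_*(\psi^Z-E_s\psi^Z)+\sum\nolimits_*(R-E_sR)+\sum\nolimits_*J+\sum\nolimits_*E_s(\psi-J).\tag{12}$$

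The second sum is $o_P(\sqrt N)$ by Lemma 2(b) and (8). Conditionally on the sites, the first sum divided by $\sqrt N$ converges to $\mathcal N(0,V)$. Indeed, on each annulus it differs from the centered sum of $\psi$ by $o_P(\sqrt N)$, and (14) controls its variance elsewhere. It is conditionally independent of $\sum_*J$.

By (15) and Lemma 2(a), the last sum has variance $O(n\tau^2A^2\sqrt N/\varepsilon^2)=o(N)$, so it may be replaced by its mean. Both $\gamma E\psi/(\tau A)$ and $\gamma EJ/(\tau A)$ tend to $4/(1+\rho)^2$ as $(h,\tau)\to0$. Therefore lags below $N^{-1/4}$ contribute $o(\sqrt N)$ to this mean.

Let $\sqrt N\,b_n$ be the mean of the score over lags above $N^{-1/4}$. Since $u$ and $\gamma$ are homogeneous of degrees zero and two, (15) gives
$$\frac{b_n}{\log N}\to\frac{\lambda\kappa}{2(1+\rho)^2}\int_{|e|=1}\frac u\gamma\,de.$$
The limit is nonzero because $v^\top u>0$.

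(II) *The Poisson limit.* What remains of (12) is $\sum_*J$, centered over lags above $N^{-1/4}$. Consider the points
$$(N^{1/4}h_{ij},\,Y^W_{ti}),\qquad i\ne j,\quad Y^W_{ti}\le1.$$
On bounded sets their mean measure converges to $\lambda\kappa\,dh\,d(x^{1+\rho})$.

In a factorial moment, tuples using disjoint sites give the product of the means in the limit. A connected configuration on $k\ge3$ sites has expected count $O(NA\,N^{-(k-1)/2})\to0$. A configuration on two sites with two noise exceedances has expected count $O(nN^{-1/2}\tau^2A^2)\to0$. So the points converge to a Poisson process.

A point $(h,x)$ in a bounded set contributes $j(h,x)$ to $\sum_*J/\sqrt N$. By Lemma 2 and (8), lags above $rN^{-1/4}$ contribute variance $O(r^{-2})+o(1)$. Letting $r\to\infty$ and $\varepsilon\to0$ gives
$$\nabla\mathcal L(\theta_0)/\sqrt N-b_n\xrightarrow{d}G+S.$$
The map $h\mapsto rh$ multiplies areas by $r^2$ and jumps by $r^{-2}$, so $S$ is stable of index one.

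(III) *Inversion.* Theorem 3 gives $\hat\theta-\theta_0=O_P(N^{-1/2}\log N)$. Replacing $Y$ by $Y^Z$ changes $\psi_j$ in $\|\cdot\|_1$ by $O(A/\gamma)$ for $|h|\le1$, and by $A^{1/2}\mathfrak r(h)$ otherwise. So it changes $\nabla^2\mathcal L(\theta_0)$ by $O_P(N^{3/4})$. By (14) and Lemma 2, the resulting matrix has variance $O(N)$. Write its mean as $-NH_n$, so that $H_n\to H$.

The third derivatives are $O_P(N)$. Hence $-N^{-1}\nabla^2\mathcal L=H_n+o_P(1/\log N)$ between $\theta_0$ and $\hat\theta$. The theorem follows with $c_n=H_n^{-1}b_n$. ∎

## 5 Discussion

A second-order error enters the score multiplied by $1/\gamma$ at short lags and by $\gamma$ at long lags. Condition (W) asks that these multipliers be integrable. For the planar Smith model with compactly supported weights, multiplying the weight by any positive power of $|h|$ restores it. In Theorem 5 the score moments are unbounded as the lag tends to zero, so the moment hypothesis of Jeon and Smith is a real restriction that second-order regular variation does not supply.

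Our hypotheses are not weaker than theirs in every respect. Condition (A3) involves only finitely many sites and only tail events, but it requires decay faster than every power. We treat the Smith and Brown–Resnick families, and $\alpha$ is fixed when the weights reach zero or infinity. Estimation of $\widetilde V$ and a data-driven threshold are not addressed.

## Appendix

**A. Details of Example 1**

Put $\omega(x)=x+x^{1+\rho}$. Then $Y=Y^Z\wedge Y^W$, where $Y^Z=\omega(1/Z)/\tau$ and $Y^W=\omega(W)/\tau$. Uniformly for $x\le2$,
$$x':=\omega^{-1}(\tau x)=\tau x\{1-Ax^\rho(1+o(1))\}.$$
Hence $P(Y^W\le x)$ is at most $\tau Ax^{1+\rho}$, and is asymptotic to it. This gives the vague convergence in (A1).

The joint survival function of $(W(0),W(h))$ is $\exp\{-x^{1+\rho}-y^{1+\rho}+M_h(x\wedge y)\}$. For the nugget $M_h=0$. For storms
$$M_h(x)=\int_0^x\frac{|B_t\cap(h+B_t)|}{|B_t|}\,d(t^{1+\rho}).$$
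Thus $M_h(x)\le x^{1+\rho}$, and $M_h(x)\sim x^{1+\rho}$ as $x\to0$. If $|h|>2$, then $M_h(x)\le(x\wedge e^{1-|h|/2})^{1+\rho}$. For both fields,
$$\Delta_h(x,y)=(1+O(\tau))\{\Lambda(x',y')-\Lambda(\tau x,\tau y)+M_h(x'\wedge y')\}.\tag{13}$$
By monotonicity and homogeneity, the difference of the $\Lambda$ terms is $O(\tau A\Lambda(x,y))$. This proves (A1), with
$$\Psi_h=-x^{1+\rho}\Lambda_1-y^{1+\rho}\Lambda_2+(x\wedge y)^{1+\rho}1\{\text{storms}\}.$$

*Mixing.* For a continuous simple max-stable field and disjoint finite sets $I,J$, the absolute regularity coefficient is at most four times the sum over $I\times J$ of two minus the pairwise extremal coefficient (Dombry and Eyi-Minko, 2012, Corollary 2.2). For $Z$, at distance $r$, this is $\mathfrak r(r)$.

For $r>2$, deleting the storms with $x<e^{1-r/2}$ makes $W$ independent on $I$ and $J$. The deletion alters these values with probability $O(e^{-r/2})$. So the covariance in (A3) is at most $\mathfrak r(r)$. By (13) and a union bound, it is also $O(\tau^2+\tau\mathfrak r(r))$. The smaller of these bounds is $O(\tau\mathfrak r(r)^{1/2})$, which proves (A3). The argument applies equally to functions of $(Y^Z,Y^W)$.

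*The field without noise.* The map $t\mapsto\log\omega(e^t)$ is Lipschitz. The calculation in Proposition 1 therefore gives $\|z(Y^Z)\|_k\lesssim a$ for $|h|\le1$. With Lemma 1,
$$\|\psi_j(Y^Z)\|_k\le\mathfrak r(h)\qquad\text{for all }h\ne0.\tag{14}$$

*Bias for the nugget.* For $x\ne y$, (13) and the mean value theorem give $\Delta_h/(\tau A)\to-(x\wedge y)^{1+\rho}$ as $(h,\tau)\to0$. Lemma 1(a) gives $a^2\mu_\psi=\mu_{z^2}+O(a)\mu^*$. Also $\Lambda(p,q)\le\{(p\wedge q)\Lambda(1,1)\}^{1/2}$ on $(0,1]^2$. Hence, for each $h_0>0$,
$$\lim_{(h,\tau)\to0}\gamma B_n=2\int_0^1\!\!\int_0^1\frac{(p\wedge q)^{1+\rho}}{pq}\,dp\,dq=\frac4{(1+\rho)^2},\qquad |B_n(h)|\le\mathfrak r(h)\quad(|h|\ge h_0).\tag{15}$$

*Bias for storms.* We claim that
$$B_n(h)\le\mathfrak r(h)\quad(|h|>2),\qquad B(h)\sim-\gamma(h)/4\quad(|h|\to\infty).\tag{16}$$
By (13), $\Delta_h=M_h(x'\wedge y')+O(\tau A(x\wedge y)^c\mathfrak r(h))$. The integral of the first term against $\mu_\psi$ over $(0,1]^2$ is
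$$\int_0^1\{\psi(x,x)-2\psi(x,\infty)+\psi(\infty,\infty)\}\,d_xM_h(x').$$
The integrator has mass at most $\tau A$. On the diagonal, $D\log\Lambda_{12}=-1-a^2/4<0$ and $D\log(\ell_1\ell_2)=O(a\phi(a/2))$. Further, $D\log\ell_1(x,1)\ge0$ and $D\Lambda=O(a\phi(a/2))$. So the integrand is bounded above by $O(a\phi(a/2))$, which gives the first claim.

Inside the square, $\psi^0=-1-a^2/4+z^2/a^2$. For $x\le1<y$, it equals $\xi_-\phi(\xi_+)/\Phi(\xi_+)$. Differentiation gives $\mu_{\psi^0}=-(a^2/4)\delta_{(1,1)}+O(1)\mu^*$ on $(0,1]^2$ for $a\ge1$. Since $\Psi_h(1,1)\to1$, the second claim follows.

**B. Derivatives of the likelihood**

We prove Lemma 1. The densities of $\mu_g$ are sums of the four pieces of $g$ and their derivatives, of order at most one in each of $\log x$ and $\log y$. Note that $D\xi_\pm=a-\xi_\pm$ and $\partial_z\xi_\pm=\pm1/a$. Every derivative of $\log(1+e^t)$ of positive order is $O(1\wedge e^t)$.

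(a) By symmetry take $z\le0$. Put
$$M(\xi)=\frac{\Phi(\xi)}{\phi(\xi)}=\int_0^\infty e^{\xi t-t^2/2}\,dt.$$
For $\xi\le a_*/2$, this function is bounded. The derivative $(\log M)^{(i)}$ is the $i$th cumulant of the density proportional to the integrand, so it is $O((1+|\xi|)^{-i})$. The derivatives of $\log\Phi$ decay rapidly on $[0,\infty)$. Hence, for $i+j\ge1$, applying $\partial_z^iD^j$ to $\log M(\xi_+)$ or $\log\Phi(\xi_-)$ gives $O(a^{-i})$.

Apart from $\tau\Lambda$ and terms free of $a$, the interior and edge pieces of $l_a+z^2/(2a^2)$ are
$$-\log a-\frac{a^2}8+\log\{1+\tau ayM(\xi_+)\Phi(\xi_-)\}\qquad\text{and}\qquad-\frac{a^2}8+\log M(\xi_+).$$
The quantity added to $1$ is $O(a)$. So $D^j$, followed by $i\le2$ logarithmic derivatives, turns that logarithm into $O(a^{1-i})$. By (1), the same bound holds for $\Lambda$. The edge piece needs at most one logarithmic derivative. Thus all pieces of $g$ are bounded, the required derivatives are $O(1/a)$, and the fully censored piece is $O(\tau)$.

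(b) Derivatives of $\log\Lambda_{12}$, $\log\ell_1$ and $\log\ell_2$ in $(\log x,\log y)$ are $O(L^m)$. With one application of $D$ they are $O(a^2L^m)$, and with up to three they are $O(a^mL^m)$. The chain rule gives the global bounds.

If $x\wedge y\ge e_a$, then $|z|\le a^2/16$ and $\xi_\pm\ge7a/16$. All relevant derivatives of $\log\ell_1$, $\log\ell_2$ and $D\Lambda$ are then $O(a^me_a)$, and (1) gives $\Lambda_{12}\lesssim e_a$. Write the interior logarithm as
$$\log\tau+\log\ell_1+\log\ell_2+\log\{1+\Lambda_{12}/(\tau\ell_1\ell_2)\}.$$
Its derivatives are $O(a^m\{1\wedge(e_a/\tau)\})$. The edge pieces are $O(a^me_a)$, and the constant piece is $O(a^m\tau e_a)$. ∎

**C. Proofs of Lemma 2 and Theorem 1**

For Lemma 2(a), a change of variables gives the bound on the mean, and continuity of translations in $L^1$ gives its limit. Terms with disjoint indices are independent. Counting the overlapping terms gives the stated variance for $j=2$. It also gives variance $O(1/n)$ for any $j$ when $k$ is bounded with compact support. Approximation in $L^1$ finishes the proof.

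Let $g_I,g_J$ be supported as in (A3), with $\|g_I\|_4=\|g_J\|_4=1$, and truncate both at level $M$. The truncated parts have covariance at most $\tau M^2\mathfrak r(r)$. By Hölder's inequality the other terms are $O(\tau M^{-2})$. Optimizing over $M$, and renaming $\mathfrak r$, gives
$$|\operatorname{Cov}(g_I,g_J)|\le\tau\,\mathfrak r(r)\,\|g_I\|_4\|g_J\|_4.\tag{17}$$
For Lemma 2(b), use second moments for identical pairs and (17) for distinct pairs, and then apply part (a).

For Theorem 1, take a linear combination of coordinates. Consider $k$ summands from one day, whose sites have diameter $r$. They can be split into two groups at distance at least $r/k-O(1)$. Their joint cumulant would vanish if the groups were independent. Products of summands have bounded $\|\cdot\|_4$ norms, so (17) and the moment formula for cumulants bound the cumulant by $\tau\mathfrak r(r)$.

By Lemma 2(a) and independence of days, the $k$th conditional cumulant of $S/\sqrt N$ is $O_P(N^{1-k/2})$. It vanishes in the limit for $k\ge3$.

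By (A1) and the logarithmic envelope, $\tau^{-1}$ times the covariance of two summands converges to the $\nu$-integral of their product. The bound (17) provides domination. Apply Lemma 2(a) to summands sharing two sites, one site and no site. This gives the three terms of (3), and the method of moments gives normality. The first two terms are second moments. The third is the integral of a positive semidefinite stationary kernel. ∎

**D. Proof of Lemma 3**

*The marginal process.* Put
$$\mathbb G(x)=N^{-1/2}\sum_{t,i}\big[1\{Y_{ti}\le x\}-(1-e^{-\tau x})\big].$$
For an interval $I\subset(0,2]$, a joint cumulant of indicators $1\{Y\in I\}$ at sites of diameter $r$ is $O(\tau\{|I|\wedge\mathfrak r(r)\})$, and hence at most $\tau|I|^{3/4}\mathfrak r(r)$. So the increment over $I$ satisfies
$$E_s\mathbb G(I)^4\le O_P(1)\,|I|^{3/2}\qquad(|I|\ge1/N),$$
with a factor that does not depend on $I$.

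Apply Markov's inequality at level $M|I|^{1/16}$ to all dyadic intervals of length at least $1/N$. The conditional probabilities sum to $O_P(M^{-4})$. Dyadic expansion, with monotonicity inside the smallest intervals, gives
$$|\mathbb G(x)-\mathbb G(y)|\lesssim(|x-y|\vee N^{-1})^{1/16}\qquad(0\le x,y\le2)$$
on events $\Omega_n$ of the required probability.

On $\Omega_n$ we have $\widehat Y=Q(Y)$ with $Q$ nondecreasing, and
$$Q(x)=x+e^{\tau x}\mathbb G(x)/\sqrt N+O(1/N)\qquad(x\le2).\tag{18}$$
Moreover $\widehat Y\ge1/(2N)$. Put $p_\pm=(p\pm M'p^{1/32}/\sqrt N)\vee0$. For a large constant $M'$ and all $p\le1$,
$$1\{Y\le p_-\}\le1\{\widehat Y\le p\}\le1\{Y\le p_+\}.\tag{19}$$
For $p<1/(2N)$ the first two indicators vanish. For larger $p$, apply (18) at $p_\pm$ and use $p_+\lesssim M'\sqrt p$.

*Proof of (7).* We have
$$C_a(p,q)=(1-e^{-\tau p})(1-e^{-\tau q})+e^{-\tau(p+q)}(e^{\tau\Lambda(p,q)}-1).$$
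By monotonicity and homogeneity,
$$\Lambda(p_+,q_+)-\Lambda(p_-,q_-)\lesssim N^{-1/2}(p\wedge q)^{-31/32}\Lambda(p,q).$$
Also $\Lambda(p,q)\le(p\wedge q)^{63/64}\Lambda(1,1)^{1/64}$. So, for $p,q\le1$,
$$C_h(p_+,q_+)-C_h(p_-,q_-)\lesssim\tau(p\wedge q)^c\big[N^{-1/2}\{\tau+\mathfrak r(h)\}+\bar A(h)\big].\tag{20}$$
For $q=\infty$, the increment is $O(\tau p^{1/32}/\sqrt N)$, and symmetrically for $p=\infty$.

Now integrate these bounds, using (2) and (19). For $|h|>1$, Lemma 1(b) gives (7). Its factor $e_a/\tau$ handles the term $\tau$ in (20), its factor $e_a$ handles the lines at infinity, and the region $p\wedge q<e_a$ contributes a positive power of $e_a$.

For $|h|\le1$, Lemma 1(a) gives (7) apart from the multiple of $z^2/a^2$ in $\psi_j$. To treat that term, let $\hat z$ be $z$ computed from $\widehat Y$, let $y_*$ be the smaller value of $Y$ in the pair, and put
$$\delta=M'N^{-1/2}y_*^{-31/32}\,1\{y_*\le2\}.$$
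Then $\delta\le1/2$ unless $y_*<y_N\asymp N^{-16/31}$. The exceptional event contributes $O(\tau y_N\log^2N)$ to $E|\hat z^2-z^2|$. Off that event, (18) gives $|\hat z^2-z^2|\lesssim|z|\delta+\delta^2$, and $\delta^2$ contributes $O(\tau y_N)$. By Proposition 1,
$$E(|z|\delta)\le\tau\|z\|_{64}\|\delta\|_{64/63}\lesssim\tau N^{-1/2}(\gamma^{1/2}+A^{1/64}).$$
Dividing by $\gamma$ completes (7).

*Linearization on the annulus.* Fix $(p,q)$. Let $k_n(h)$ be a coordinate of $wu\,(d\mu_\psi/d\mu^*)(p,q)$ on the annulus, and zero elsewhere. It is bounded and converges pointwise to its value $k(h)$ at $\tau=0$. For fixed $x,y$, Lemma 2 and (A1) give
$$\frac1{\sqrt N}\sum_{t,\,i<j}k_n(h_{ij})\Big[1\Big\{Y_{ti}\le p+\tfrac x{\sqrt N},\ Y_{tj}\le q+\tfrac y{\sqrt N}\Big\}-1\{Y_{ti}\le p,\ Y_{tj}\le q\}\Big]\to\frac\kappa2\int k\,(x\Lambda_1+y\Lambda_2)\,dh$$
in $L^1$. The conditional variance vanishes because the bracket is nonzero with probability $o(\tau)$. The increment of $\Delta_h$ is negligible because $\Psi_h$ is continuous and $\sqrt NA$ is bounded.

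The same limit holds for the positive and negative parts of $k_n$. For these the left side is monotone in $(x,y)$, so the convergence is locally uniform in probability. By (18) and the modulus of $\mathbb G$, the set $\{\widehat Y\le p\}$ lies between two sets of the form $\{Y\le p-(\mathbb G(p)+o_P(1))/\sqrt N\}$. The effect of ranks at $(p,q)$ is therefore
$$-\frac\kappa2\int k\,\{\mathbb G(p)\Lambda_1+\mathbb G(q)\Lambda_2\}\,dh+o_P(1),\qquad\mathbb G(\infty)=0.$$

On $\Omega_n$, (19) bounds the effect by a sum of the displayed type, which converges in $L^1$. The linear term is bounded in $L^2$. Hence the remainder, restricted to $\Omega_n$, tends to zero in $L^1$. Its $L^1$ norm is $O((p\wedge q)^c)$ by (20), $E|\mathbb G(p)|\lesssim p^{3/8}$ and $\Lambda_1\le1\wedge(q/p)$. Dominated convergence with respect to $\mu^*$, and symmetry in $(p,q)$, give (4). ∎

## References

Bücher, A., Choi, Y., Effertz, K. and Volgushev, S. (2026). Empirical tail dependence functions in high dimensions: uniform linearizations and inference. arXiv:2604.00585.

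Buhl, S. and Klüppelberg, C. (2019). Generalised least squares estimation of regularly varying space-time processes based on flexible observation schemes. *Extremes* 22.

Chenavier, N. and Robert, C. Y. (2025). Asymptotic properties of maximum composite likelihood estimators for max-stable Brown–Resnick random fields over a fixed-domain. arXiv:2503.05880.

Cho, Y., Davis, R. A. and Ghosh, S. (2016). Asymptotic properties of the empirical spatial extremogram. *Scand. J. Statist.* 43.

Davis, R. A., Klüppelberg, C. and Steinkohl, C. (2013). Statistical inference for max-stable processes in space and time. *J. R. Stat. Soc. B* 75.

Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13.

de Haan, L., Neves, C. and Peng, L. (2008). Parametric tail copula estimation and model testing. *J. Multivariate Anal.* 99.

Dombry, C. and Eyi-Minko, F. (2012). Strong mixing properties of max-infinitely divisible random fields. *Stochastic Process. Appl.* 122. Numbering as in arXiv:1201.4645.

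Doukhan, P. and Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* 84.

Einmahl, J. H. J., Kiriliouk, A., Krajina, A. and Segers, J. (2016). An M-estimator of spatial tail dependence. *J. R. Stat. Soc. B* 78.

Huser, R. and Davison, A. C. (2014). Space-time modelling of extreme events. *J. R. Stat. Soc. B* 76.

Jeon, S. and Smith, R. L. (2012). Dependence structure of spatial extremes using threshold approach. arXiv:1209.6344.

Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. *Ann. Probab.* 37.

Lahiri, S. N. (2003). Central limit theorems for weighted sums of a spatial process under a class of stochastic and fixed designs. *Sankhyā* 65.

Padoan, S. A., Ribatet, M. and Sisson, S. A. (2010). Likelihood-based inference for max-stable processes. *J. Amer. Statist. Assoc.* 105.

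Ruymgaart, F. H., Shorack, G. R. and van Zwet, W. R. (1972). Asymptotic normality of nonparametric tests for independence. *Ann. Math. Statist.* 43.

Smith, R. L. (1990). Max-stable processes and spatial extremes. Unpublished manuscript.

Smith, R. L., Tawn, J. A. and Coles, S. G. (1997). Markov chain models for threshold exceedances. *Biometrika* 84.
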